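# Uniform Attainability of the Cramer-Rao Bound on Singular Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a parameter confined to a $d$-dimensional set and observed in white Gaussian noise of variance $\sigma^2$, the constrained Cramer-Rao bound (CRB) equals $d\sigma^2$ wherever the set is smooth. This paper asks whether one estimator, biased or not, can meet that value over the whole set, singularities included. For semialgebraic sets, and away from their boundary, this is possible only if the singularities have codimension at least three. The number three is sharp, by Stein's phenomenon. The bound is met on low-rank matrices: the minimax error over complex $p\times q$ matrices of rank at most $r$ is exactly $r(p+q-r)\sigma^2$ for every size, rank, and noise level, and a closed-form estimator attains it. The same formula holds for real matrices whose rank is at most a fixed fraction of the larger dimension, but fails for some real matrices of nearly full rank.

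## I. Introduction

Side information on a parameter lowers the mean-square error (MSE) with which it can be estimated, and the constrained Cramer-Rao bound (CRB) is the usual measure of that gain [1], [2]. Its use is justified on smooth manifolds, where maximum likelihood attains it asymptotically [3] and no estimator improves on it throughout a neighborhood [4]. Many constraint sets in signal processing are not manifolds, however:

- *Sparse vectors* form a union of subspaces that cross one another.
- *Sinusoids of unknown amplitude* form a curved cone.
- *Low-rank matrices* form a variety that is singular wherever the rank drops.

Do and Lozano [5] extended the CRB to every set and showed that it depends on the set through the span of the tangent cone. They also observed that the unbiased bound stops describing good estimators at a corner, because the bias gradient persists as the noise vanishes. This leaves open what the best MSE on a singular set is. In particular, can the CRB of the smooth points, which counts the degrees of freedom, be met over the entire set?

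This paper gives three answers (see Table I for the prior art).

1. Singularities of codimension one or two, away from the boundary, force every estimator above that value (Thm. 2).
2. Singularities of codimension three need not cost anything (Thm. 4).
3. For complex low-rank matrices, and for real ones of small relative rank, the CRB is the exact minimax MSE at every noise level (Thms. 5 and 6).

The closest result to the third is that of Donoho and Gavish [9], which locates the minimax MSE within a factor of three as the dimensions grow.

**Table I. Prior art on the attainable MSE**

| Reference | Constraint | Result | Regime |
|---|---|---|---|
| [3], [4] | manifold | CRB attained and locally minimax | vanishing noise |
| [5] | any set | lower bound for a prescribed bias | any noise |
| [6], [7] | convex | pointwise MSE of least squares | vanishing noise |
| [8] | star-shaped | minimax MSE up to a constant factor | any noise |
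| [9] | low rank | minimax MSE within a factor of 3 | growing size |
| [10]–[12] | low rank | optimal singular value shrinkage | growing size, fixed rank |
| **This paper** | semialgebraic | sharp codimension threshold | vanishing noise |
| **This paper** | low rank | exact minimax MSE | finite size, any noise |

Sec. II reduces the question to the blow-ups of the set. Sec. III identifies sets on which the CRB is out of reach, and Sec. IV constructs estimators that meet it. Examples follow in Sec. V and open questions in Sec. VI. The proofs are in the appendices.

## II. Blow-Ups and the Minimax Risk

Consider the observation
$$y=\theta+\sigma z,\qquad \theta\in\Theta\subset\mathbb R^k,\qquad z\sim\mathcal N(0,I).$$
The unbiased CRB on $\mathbb E\|\hat\theta-\theta\|^2$ is $\sigma^2\dim\operatorname{span}\mathcal T_\Theta(\theta)$, where $\mathcal T_\Theta(\theta)$ is the tangent cone [5, Examples 1 and 2]. In what follows, nothing is assumed about the bias.

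**Definition 1** *(Minimax risk).* For a nonempty $M\subset\mathbb R^k$,
$$R(M)=\inf_{\hat\theta}\sup_{\theta\in M}\mathbb E\|\hat\theta(\theta+z)-\theta\|^2 .$$

The minimax MSE at noise level $\sigma$ is $\sigma^2R(\Theta/\sigma)$, which for a cone is $\sigma^2R(\Theta)$. The following facts are standard [13, Ch. 4].

- The infimum is attained, and $R(M)$ is the supremum of the Bayes risks of finitely supported priors on $M$.
- $R$ is monotone, invariant under rigid motions, and independent of the ambient dimension.
- $R(M\times M')=R(M)+R(M')$ and $R(\mathbb R^j)=j$. Also, $R(M)>0$ if $M$ has at least two points.

**Definition 2** *(Blow-up).* A blow-up of $\Theta$ at $\theta$ is a limit, in the sense of set convergence [14, Ch. 4], of $(\Theta-\theta_i)/\sigma_i$ with $\theta_i\in\Theta$, $\theta_i\to\theta$, and $\sigma_i\to0$.

Every such sequence has a convergent subsequence, and dilates of blow-ups are blow-ups. For a semialgebraic set, meaning one defined by finitely many polynomial equations and inequalities, the tangent cone is a blow-up [15]. Because the center may move, there are others. A planar cusp has a ray as its tangent cone, but it also has a pair of parallel lines as a blow-up.

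**Definition 3** *(Local risk).* With $B(\theta,\delta)$ the ball of radius $\delta$ about $\theta$,
$$D(\theta)=\lim_{\delta\to0}\ \limsup_{\sigma\to0}\ R\big((\Theta\cap B(\theta,\delta))/\sigma\big).$$

A standard localization argument evaluates this quantity on any set.

**Theorem 1.** For every $\Theta$ and $\theta\in\Theta$, $D(\theta)$ is the supremum of $R(M)$ over the blow-ups $M$ of $\Theta$ at $\theta$.

*Proof.* See App. A. ∎

Now let $\Theta$ be a closed semialgebraic set having dimension $d$ at each of its points. Its smooth points are dense, so $D\ge d$ everywhere. The CRB is called *uniformly attainable at* $\theta$ if $D(\theta)=d$. A point is called *singular* if its tangent cone is not a $d$-dimensional subspace. If $\Theta$ is a cone, then
$$d\le D(\theta)\le D(0)=R(\Theta). \tag{1}$$

## III. Sets on Which the CRB Is Out of Reach

A half-space shows that a boundary need not raise the risk, so boundaries are set aside. Let $\partial\Theta$ be the closure of the set of points at which $\Theta$ is locally homeomorphic to $[0,\infty)\times\mathbb R^{d-1}$ at the origin.

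**Theorem 2.** Let $\Theta$ be closed, semialgebraic, and of dimension $d$ at each of its points. There is a semialgebraic set $E$ of dimension at most $d-3$, empty if $d\le2$, such that
$$D(\theta)>d\qquad\text{at every singular point }\theta\notin E\cup\partial\Theta .$$

*Proof.* See App. E. ∎

Thus, if $\Theta$ has no boundary and the CRB is uniformly attainable everywhere, its singular points have codimension at least three. No corner of lower codimension is mild enough to escape.

### A. Two Information Inequalities

The proof compares the information carried by a bent set with that carried by a straighter one.

Let $M$ be closed, and a smooth $d$-manifold outside a closed subset of zero $d$-volume. Assume that its volume within any ball of radius $s$ is at most $Cs^d$, as holds for semialgebraic sets of dimension $d$. Let $\theta$ have a bounded continuous density $f$ on $M$, with finite variance and finite entropy $h(f)$. Define
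$$\mathcal E(\sigma)=I(\theta;\theta+\sigma z)+\frac d2\log(2\pi e\sigma^2)-h(f), \tag{2}$$
where $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma 1.** If $R(sM)\le d$ for all $s>0$, then $\mathcal E(\sigma)\ge0$ for all $\sigma>0$.

**Lemma 2.** Let $\gamma(t)$ and $\gamma_0(t)$ be vector functions of a random element $t$, with finite fourth moments. Let $t'$ be a conditionally independent copy of $t$ given $\gamma_0(t)+\sigma z$. Then
$$I(t;\gamma(t)+\sigma z)\le I(t;\gamma_0(t)+\sigma z)+\frac{\mathbb E\big[\|\gamma(t)-\gamma(t')\|^2-\|\gamma_0(t)-\gamma_0(t')\|^2\big]}{4\sigma^2}.$$

Both lemmas are proved in App. B. They rest on the I-MMSE relation [16], and the second also uses the concavity established in [17]. Lemma 2 quantifies the fact, due to Aishwarya and Li [18], that contracting the input lowers the output entropy.

The singularities in Thm. 2 reduce to the following model sets.

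**Lemma 3.**

(a) If $M$ consists of two rays from the origin, neither equal nor opposite, then $R(M)>1$.

(b) If $\Gamma$ is a simple closed semialgebraic curve, then $R(s\Gamma)>1$ for some $s>0$.

(c) If such a curve lies on the unit sphere and is not a great circle, then the cone $M$ over it has $R(M)>2$.

(d) If $M$ strictly contains a $j$-plane with $j\in\{1,2\}$, then $R(M)>j$.

*Proof.* See App. D. ∎

### B. A Curvature Test

Higher codimension does not by itself ensure attainability. At a smooth point, let $A$ be the second fundamental form, let $H=\operatorname{tr}A$ be the mean curvature vector, and set
$$Q=\tfrac32\|A\|^2-\|H\|^2,$$
with $\|A\|$ the Frobenius norm.

**Theorem 3.** Let $M$ be a cone of dimension $d\ge2$ whose intersection with the unit sphere is a compact smooth manifold. Let $\bar Q$ be the average of the cone's $Q$ over that intersection. If $\bar Q>(d-2)^2$, then $R(M)>d$.

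*Proof.* See App. C. ∎

At distance $\rho$ from the apex, curvature costs $\bar Q/\rho^2$, while shrinkage recovers at most $(d-2)^2/\rho^2$. Second-order expansions of this type go back to Bickel [19] and Levit [20]. The test parallels the stability criterion for minimal cones [21].

### C. Remarks on Other Models

Thm. 2 uses only the lower bound in Thm. 1, and hence only priors with finitely many atoms at mutual distances $O(\sigma)$. Take $n$ independent observations from a model that is uniformly locally asymptotically normal [22, Ch. II], with continuous nonsingular Fisher information $J$. Such finite subexperiments then converge to Gaussian ones, and Bayes risks are lower semicontinuous under this convergence.

With the squared error weighted by $nJ(\theta)$, the local risk at $\theta$ is therefore at least the Gaussian local risk of $J(\theta)^{1/2}\Theta$. The stratification that defines $E$ is preserved by invertible linear maps, so Thm. 2 holds in these models as well.

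## IV. Singular Sets on Which the CRB Is Met

### A. Shallow Cones

**Theorem 4.** Let $d\ge3$, and let $\varphi:\mathbb R^d\to\mathbb R^m$ be positively homogeneous of degree one and $C^3$ away from the origin. For all sufficiently small $\epsilon>0$, the cone $\Theta=\{(x,\epsilon\varphi(x)):x\in\mathbb R^d\}$ has $R(\Theta)=d$.

*Proof.* See App. F. ∎

The estimator adds James-Stein shrinkage [23] to a tangent projection. Take $\varphi(x)=\|x\|$ on $\mathbb R^3$ and multiply the resulting cone by a Euclidean space. This gives, in every dimension from three on, a set without boundary that meets the CRB and has singularities of codimension exactly three. Hence Thm. 2 is sharp.

### B. Complex Low-Rank Matrices

Let $Y=X+\sigma Z$ be $p\times q$, with $\operatorname{rank}X\le r$ and $1\le r<p\le q$. The case $r=p$ is unconstrained. Write
$$Y=\sum_{l=1}^p\sqrt{\lambda_l}\,u_lv_l^*,\qquad\lambda_1>\dots>\lambda_p,$$
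for the singular value decomposition. For noise entries of unit variance, the unbiased CRB is $r(p+q-r)\sigma^2$ when $X$ has rank $r$. It jumps to $pq\sigma^2$ when the rank is lower.

**Theorem 5.** Let $X$ be complex and let $Z$ have independent $\mathcal{CN}(0,1)$ entries. Define
$$t_i=\sum_{j>r}\frac{\lambda_j}{\lambda_i-\lambda_j},\qquad 
\hat X=\sum_{i\le r}\Big(1-\sigma^2\,\frac{p+q-2r+2t_i}{\lambda_i}\Big)\sqrt{\lambda_i}\,u_iv_i^* . \tag{3}$$
For every $X$ of rank at most $r$ and every $\sigma>0$,
$$\mathbb E\|\hat X-X\|_F^2\le r(p+q-r)\sigma^2-\sigma^2\,\mathbb E\sum_{i\le r}\Big(t_i+\frac{\sigma^2(q-p)^2}{\lambda_i}\Big). \tag{4}$$
Consequently $\hat X$ is minimax, and
$$\inf_{\tilde X}\ \sup_{\operatorname{rank}X\le r}\mathbb E\|\tilde X-X\|_F^2=r(p+q-r)\sigma^2 . \tag{5}$$

*Proof.* See App. G. ∎

The estimate obeys the rank constraint, and its MSE lies strictly below $r(p+q-r)\sigma^2$ at every signal-to-noise ratio. As in [11], the discarded singular values set the amount of shrinkage. The proof starts from Stein's risk identity for spectral estimators [24], [25]. Its main step turns the rank constraint into a pointwise inequality for the density of the singular values.

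### C. Real Low-Rank Matrices

**Theorem 6.** Let $X$ be real and let $Z$ have independent $\mathcal N(0,1)$ entries.

(a) There is an absolute constant $\delta_0>0$ such that (5) holds whenever $r\le\delta_0q$.

(b) The minimax MSE strictly exceeds $r(p+q-r)\sigma^2$ if $(p-r,q-r)$ is one of $(1,1)$, $(1,2)$, $(2,2)$, $(2,3)$, $(3,3)$.

*Proof.* See App. H. ∎

For instance, the CRB is met on complex $4\times4$ matrices of rank at most one, but not on real ones.

## V. Some Constraint Sets and Their Risks

### A. Manifolds and Inequality Constraints

If $\Theta$ lies in a $C^1$ manifold of dimension $d$, each of its blow-ups lies in a $d$-plane. Thm. 1 then gives $D\le d$, whatever corners are created by additional inequality constraints.

### B. Sparse Vectors

Let $\Theta=\{\theta\in\mathbb R^k:\|\theta\|_0\le s\}$ with $1\le s<k$. At a vector with $s-1$ nonzero entries, the tangent cone contains the product of $\mathbb R^{s-1}$ and two perpendicular rays. Lemma 3(a) gives $D>s$. The familiar price of an unknown support is thus an instance of the codimension-one obstruction.

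### C. Curved Cones

**Example 1.** Let $\Theta=\{(x,\epsilon\|x\|):x\in\mathbb R^d\}$. The unbiased CRB at the apex is $(d+1)\sigma^2$ for every $d$ and every $\epsilon>0$. By Lemma 3, $R(\Theta)>d$ for all $\epsilon>0$ if $d\le2$. By Thm. 4, $R(\Theta)=d$ for small $\epsilon$ if $d\ge3$.

**Example 2.** Sampled sinusoids $(\alpha e^{\mathrm in\omega})_{n=0}^{N-1}$, with $\alpha\in\mathbb C$ and $N\ge2$, form a cone of dimension three over a torus. Center the index $n$, let $\kappa\ge1$ be its kurtosis, and use phase and normalized frequency as orthonormal coordinates. The normal parts of the phase-phase, mixed, and frequency-frequency derivatives have squared norms $0$, $1$, and $\kappa-1$. Hence $\|A\|^2=\kappa+1$, $\|H\|^2=\kappa-1$, and $Q=3+(\kappa-1)/2>1$. By Thm. 3, no estimator meets the CRB on the reconstruction MSE at all amplitudes and frequencies.

## VI. Summary and Discussion

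The span of the tangent cone determines the unbiased CRB of [5], but it does not determine whether a singularity is costly. Singularities of codimension one or two are costly, away from the boundary. From codimension three on, shrinkage can pay for them, and for complex low-rank matrices it does so at every size, rank, and noise level.

### A. Scope

The estimators in Sec. IV are biased and require the noise level. Their guarantees concern the total squared error in white Gaussian noise, not the MSE matrix.

### B. Open Questions

The sets of higher singular codimension that meet the CRB have not been classified, and Thm. 3 gives only a necessary condition. For real matrices, $\delta_0$ has not been made explicit, and the cases outside the two parts of Thm. 6 remain open.

## Appendix A

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line.

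Let $M=\lim(\Theta-\theta_i)/\sigma_i$. The atoms of a finitely supported prior on $M$ are limits of points of these sets, and the Bayes risk is continuous in the atoms. Hence $D(\theta)\ge R(M)$.

For the converse, fix $\epsilon>0$, let $\theta'\in\Theta\cap B(\theta,\delta)$ be the true parameter, and draw an independent $w\sim\mathcal N(0,I)$. The observations
$$y'=y+\sigma w/\epsilon,\qquad y''=y-\sigma\epsilon w$$
are independent, and $y''$ has noise level $\sigma''=\sigma\sqrt{1+\epsilon^2}$.

Round $y'$ to a point $x\in\sigma\mathbb Z^k$, and set $P=\Theta\cap B(\theta,\delta)\cap B(x,K\sigma)$. Apply to $y''$ a minimax estimator for $P$ with values in the closed ball $B(x,K\sigma)$, or return $x$ if $P$ is empty.

If $\theta'\in P$, the conditional MSE is at most $\sigma''^2R(P/\sigma'')$. Otherwise the error is at most $2\|x-\theta'\|$, and this event contributes at most $\epsilon\sigma^2$ to the MSE once $K=K(\epsilon)$ is large. Averaging over $w$ removes the randomization without increasing the MSE.

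Therefore $D(\theta)\le\epsilon+(1+\epsilon^2)\limsup_iR(P_i/\sigma_i'')$ for some such sets $P_i$ with $\delta_i,\sigma_i\to0$. After centering at one of their points, the sets $P_i/\sigma_i''$ are uniformly bounded. A subsequence converges in Hausdorff distance to a compact subset $N$ of a blow-up. A bounded minimax estimator for $N$ has a continuous risk function, so the upper limit of $R(P_i/\sigma_i'')$ along that subsequence is at most $R(N)$. Letting $\epsilon\to0$ completes the proof.

## Appendix B

*Proof of Lemma 1.* By [16], the derivative of the mutual information in $\sigma$ is $-\mathrm{mmse}(\sigma)/\sigma^3$. The hypothesis gives $\mathrm{mmse}(\sigma)\le d\sigma^2$, so $\mathcal E$ is nondecreasing. Put
$$g_\sigma(y)=(2\pi\sigma^2)^{-d/2}\int_Mf(\theta')\,e^{-\|y-\theta'\|^2/2\sigma^2}\,d\theta' .$$
Then
$$-\mathcal E(\sigma)=\mathbb E\,\Phi(\theta),\qquad \Phi(\theta)=\mathbb E_z\log\frac{g_\sigma(\theta+\sigma z)}{f(\theta)}+\frac{k-d}2 . \tag{6}$$
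The volume bound makes $g_\sigma$ bounded, uniformly in $\sigma$. At a smooth point, $g_\sigma(\theta+\sigma z)\to f(\theta)e^{-\|z_N\|^2/2}$ as $\sigma\to0$, where $z_N$ is the normal part of $z$. Fatou's lemma gives $\liminf_{\sigma\to0}\mathcal E(\sigma)\ge0$, and the lemma follows.

*Proof of Lemma 2.* With $z$ and $z'$ independent, let
$$G(u,v)=I\big(t;\sqrt u\,\gamma_0(t)+\sigma z,\ \sqrt v\,\gamma(t)+\sigma z'\big),\qquad u,v\ge0 .$$
The mutual information of a Gaussian vector channel is jointly concave in the signal-to-noise ratios of its coordinates, for any input law [17]. Thus $G$ is concave.

Its partial derivatives are the minimum MSEs of $\gamma_0(t)$ and $\gamma(t)$, divided by $2\sigma^2$ [16], [17]. Each minimum MSE is half the mean squared distance between two conditionally independent copies. The lemma is the tangent inequality
$$G(0,1)\le G(1,0)-\partial_uG(1,0)+\partial_vG(1,0).$$

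## Appendix C

First let $\theta$ range over a compact set of smooth points near which $\log f$ has bounded derivatives of orders one to three. Write nearby points of $M$ as $\theta+\sigma x+\phi(\sigma x)$, where $x$ is tangent and
$$\phi(x)=\tfrac12A(x,x)+\phi_3(x)+O(\|x\|^4)$$
is normal, with $\phi_3$ cubic. Split $z=z_T+z_N$ into tangent and normal parts.

On the event $\|z\|\le\sigma^{-1/20}$, restrict the integral defining $g_\sigma$ to $\|x-z_T\|\le\sigma^{-1/20}$. Expanding the exponent, the volume element, and $\log f$ gives
$$\log\frac{g_\sigma(\theta+\sigma z)}{f(\theta)}\ge-\frac{\|z_N\|^2}2+\sigma\,\mathbb E_xW_1+\sigma^2\Big(\mathbb E_xW_2+\frac12\operatorname{Var}_xW_1\Big)-C\sigma^3(1+\|z\|)^C,$$
where $x\sim\mathcal N(z_T,I)$ and
$$W_1=\tfrac12\langle z_N,A(x,x)\rangle+\langle\nabla\log f,x\rangle,$$
$$W_2=\langle z_N,\phi_3(x)\rangle-\tfrac18\|A(x,x)\|^2+\tfrac12\|A(x,\cdot)\|^2+\tfrac12\nabla^2\log f(x,x).$$
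On the complementary event, restricting to $\|x\|\le1$ bounds the logarithm below by $-C(1+\|z\|^2)$. That event costs less than any power of $\sigma$.

Now average over $z$, so that $x\sim\mathcal N(0,2I)$. Gaussian moments give $\mathbb EW_1=0$ and
$$\mathbb E\|A(x,x)\|^2=4\|H\|^2+8\|A\|^2,\qquad\mathbb E\|A(x,\cdot)\|^2=2\|A\|^2,$$
$$\mathbb E\operatorname{Var}_xW_1=\tfrac32\|A\|^2+\|\nabla\log f\|^2 .$$
Hence
$$\Phi(\theta)\ge\frac{\sigma^2}2\big(Q+2\Delta\log f+\|\nabla\log f\|^2\big)-C\sigma^3 . \tag{7}$$
In particular, the uniform density on a circle, where $Q>0$, has $\mathcal E(\sigma)<0$ for small $\sigma$.

For the cone in Thm. 3, write $\rho=\|\theta\|$ and take
$$f\propto\rho^{2-d}\,w(\log\rho). \tag{8}$$
Here $w$ is smooth and positive, equals $1$ on $[-L,L]$, and equals $e^{-(d+6)(|s|-L)}$ for $|s|\ge L+1$. The shape of the transitions does not depend on $L$. This density is bounded, has a finite fourth moment, increases with $\rho$ near the apex, and satisfies
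$$\mathbb P(\rho\le s)\le Cs^{d+8}. \tag{9}$$

For $\rho\ge K\sigma$ with $K$ large, rescaling by $1/\rho$ gives (7) with remainder $C(\sigma/\rho)^3$. For $\rho<K\sigma$, restricting the integral to $K\sigma\le\|\theta'\|\le2K\sigma$ gives $\Phi\ge-C$. By (9), this second region contributes a negligible amount.

Integration by parts gives $\mathbb E\Delta\log f=-\mathbb E\|\nabla\log f\|^2$, so
$$-\mathcal E(\sigma)\ge\frac{\sigma^2}2\,\mathbb E\big[Q-\|\nabla\log f\|^2\big]-O(\sigma^3).$$
Since $Q$ is homogeneous of degree $-2$, the expectation is a positive multiple of
$$\int\Big[\big(\bar Q-(d-2)^2\big)w-\frac{w'^2}{w}\Big]ds,$$
which is positive for large $L$. Therefore
$$\mathcal E(\sigma)\le-c\sigma^2\quad\text{for small }\sigma . \tag{10}$$
As $sM=M$ for all $s>0$, Lemma 1 gives $R(M)>d$.

## Appendix D

For (a)–(c), it suffices by Lemma 1 to find a prior and a noise level with $\mathcal E(\sigma)<0$.

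*(a)* Let $\gamma:\mathbb R\to M$ have unit speed with $\gamma(0)=0$. Take $\gamma_0(t)=t$, $t\sim\mathcal N(0,L^2)$, and $\sigma=1$. Lemma 2 gives
$$\mathcal E(1)\le\tfrac12\log(1+L^{-2})-\tfrac14\mathbb E\big[|t-t'|^2-\|\gamma(t)-\gamma(t')\|^2\big].$$
The bracket is nonnegative. It is bounded away from zero on the event $t\in[1,2]$, $t'\in[-2,-1]$, whose probability is at least $c/L$. Hence $\mathcal E(1)<0$ for large $L$.

*(b)* Let $\gamma$ traverse $\Gamma$ at unit speed, with period $2\pi/\omega$. Let $w_n$, for $n\ge0$, be the power of $\gamma$ at the frequencies $\pm n\omega$. By Parseval's identity, $\sum w_nn^2\omega^2=1$ and
$$\operatorname{avg}_t\|\gamma(t+s)-\gamma(t)\|^2=2\sum_nw_n(1-\cos n\omega s). \tag{11}$$
Since $1-\cos nx\le n^2(1-\cos x)$, this is at most the squared chord of the circle $\gamma_0$ of the same length, an inequality of Lükő [26].

Take $t$ uniform. Under the channel of $\gamma_0$, the law of $(t,t')$ is invariant under common shifts, so the correction term in Lemma 2 is nonpositive. The two priors have the same entropy. Thus $\mathcal E(\sigma)$ is at most its value for the circle, which is negative for small $\sigma$ by (7).

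*(c)* In the notation of (b), now also $\sum w_n=1$. The quantity
$$v=\sum_nw_n(n^2\omega^2-1)^2\in[0,\infty]$$
vanishes only if $\gamma''=-\gamma$, that is, only for a great circle. So $v>0$. As $\gamma$ is simple, the indices $n\ge1$ with $w_n>0$ have greatest common divisor one.

Define finitely supported weights $w'$ as follows. If $w$ has finite support, let $w'=w$. Otherwise, keep an initial segment of $w$ whose support already has greatest common divisor one. Move the remaining mass to two consecutive integers $j,j+1$, preserving its mean of $n^2$. Since $(n^2-j^2)(n^2-(j+1)^2)>0$ for all other $n\ge0$, the corresponding quantity $v'$ satisfies $0<v'<v$.

In both cases there is $s_0>0$ such that
$$\sum_nw_n\cos n\omega s\ \ge\ \sum_nw_n'\cos n\omega s\qquad\text{for }|s|\le s_0. \tag{12}$$
In the second case this follows from Fatou's lemma, because $\cos x-1+x^2/2$ is nonnegative and asymptotic to $x^4/24$.

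The curve $\gamma_0(t)=(\sqrt{w_n'}\,e^{\mathrm in\omega t})_n$ is smooth, simple, of unit speed, and on the unit sphere. The cone over it has
$$\bar Q=\tfrac12\|\gamma_0''+\gamma_0\|^2=v'/2>0.$$
So (10) holds for that cone with the density (8).

Apply Lemma 2 to the maps $(\rho,t)\mapsto\rho\gamma(t)$ and $(\rho,t)\mapsto\rho\gamma_0(t)$. Both have area element $\rho\,d\rho\,dt$, so the entropies agree. The squared distances differ by
$$\rho\rho'\big(\|\gamma(t)-\gamma(t')\|^2-\|\gamma_0(t)-\gamma_0(t')\|^2\big).$$
By shift invariance, (11), and (12), the mean of this difference is at most $4\,\mathbb E[\rho\rho';|t-t'|>s_0]$, with $|t-t'|$ measured modulo the period.

On that event,
$$c\max(\rho,\rho')\le\|\rho\gamma_0(t)-\rho'\gamma_0(t')\|\le\sigma(\|z\|+\|z'\|),$$
where $\sigma z$ and $\sigma z'$ are the differences between the observation and the two copies. By exchangeability and (9), the mean is at most
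$$C\,\mathbb E\big[\sigma^2\|z\|^2;\ \rho\le C\sigma\|z\|\big]=o(\sigma^4).$$
Hence $\mathcal E(\sigma)\le-c\sigma^2+o(\sigma^2)$ for the cone over $\Gamma$.

*(d)* Suppose that an estimator has risk at most $j$ on $M$. On a $j$-plane with $j\le2$, the orthogonal projection has constant risk $j$ and is admissible [27]. By strict convexity of the loss, the estimator equals that projection almost everywhere. Its risk at a point off the plane then exceeds $j$, a contradiction.

## Appendix E

The argument uses standard facts on semialgebraic sets [28, Chs. 2 and 9]. In particular, they admit Whitney stratifications. These are finite partitions into manifolds with the following property. As $x$ tends to a point $\theta$ of a stratum $S$, the tangent space of the stratum through $x$ asymptotically contains both $T_\theta S$ and the direction of $x-\theta$.

*Step 1: Invariance of blow-ups.* Let $X$ be closed and stratified, let $M_i=(X-x_i)/\sigma_i\to M$, and let $v$ be a unit vector. Suppose that the distance from $v$ to the tangent spaces of the strata of $M_i$ tends to zero, uniformly on bounded sets. Then $M+\mathbb Rv=M$.

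To see this, take $m_i\in M_i$ with $m_i\to m$, fix $t,\epsilon>0$, and consider the convex cone
$$K=\{w:\|w-\langle w,v\rangle v\|\le\epsilon\langle w,v\rangle\}.$$
Maximize $\langle y-m_i,v\rangle$ over $y\in M_i\cap(m_i+K)$, subject to this value being at most $t$. For large $i$, the stratum through the maximizer contains a curve whose initial velocity is interior to $K$. The maximum must therefore equal $t$. So $M_i$ has a point within $\epsilon t$ of $m_i+tv$, which gives $m+tv\in M$. The same applies to $-v$.

*Step 2: Reduction to a slice.* Take a Whitney stratification of $\Theta$, and let $E$ be the union of the strata of dimension at most $d-3$. Let $\theta\notin E\cup\partial\Theta$ satisfy $D(\theta)\le d$. It must be shown that $\mathcal T_\Theta(\theta)$ is a $d$-plane.

Translate $\theta$ to $0$. Let $T$ be the tangent space of its stratum, and let $j=d-\dim T$. The case $j=0$ is immediate, so let $j\in\{1,2\}$.

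Put $X=\Theta\cap T^\perp$. Near $0$, the set $\Theta$ is homeomorphic to $T\times X$ [29, Part I, Sec. 1.4]. Hence, near $0$, $X$ has dimension $j$ at every point and has no boundary points.

By Step 1, every blow-up of $\Theta$ at $0$ is invariant under $T$. Thm. 1 and the product rule then give
$$R(M)\le j\quad\text{for every blow-up }M\text{ of }X\text{ at }0. \tag{13}$$

Let $X_\rho=\{x\in X:\|x\|=\rho\}$. Suppose that $x_i\in X_{\rho_i}$, $\rho_i\to0$, $x_i/\rho_i\to u$, and $\sigma_i=o(\rho_i)$. Step 1, applied to a Whitney stratification of $X$, shows that the corresponding blow-ups are invariant under $\mathbb Ru$. Limits of subsets of $(X_{\rho_i}-x_i)/\sigma_i$ lie in $u^\perp$. So (13) gives
$$R(N)\le j-1\quad\text{for every such limit }N. \tag{14}$$

It suffices to show that $\mathcal T_X(0)$ contains a $j$-plane. Indeed, $\mathcal T_\Theta(0)=T\times M$ with $M\supset\mathcal T_X(0)$ and $R(M)\le j$. Lemma 3(d) then forces $M$ to equal that plane.

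*Step 3: The case $j=1$.* Near $0$, the set $X$ consists of at least two half-branches. Suppose two of them share a tangent ray. Their points of norm $\rho$ are then at a distance $o(\rho)$ from each other. Rescaling by that distance gives a two-point limit, contrary to (14). So the tangent rays are distinct, and by (13) and Lemma 3(a) they are opposite.

*Step 4: The case $j=2$.* For small $\rho$, the set $X_\rho$ is a nonempty finite graph with no isolated points and no leaves. It therefore contains a simple closed curve. By the local conic structure theorem [28, Thm. 9.3.6], such curves $\Gamma_\rho\subset X_\rho$ can be chosen to form a semialgebraic family.

Choose $x(\rho)\in\Gamma_\rho$ semialgebraically, and put
$$\delta(\rho)=\operatorname{diam}\Gamma_\rho,\qquad\tilde\Gamma_\rho=(\Gamma_\rho-x(\rho))/\delta(\rho).$$
As $\rho\to0$, these sets converge in Hausdorff distance to a connected semialgebraic set $\Gamma$ of dimension one and diameter one.

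Choose a linear coordinate that is not constant on $\Gamma$. Cell decomposition and Puiseux's theorem with parameters [30] give an interval in its range over which the following hold for small $\rho$:

- $\tilde\Gamma_\rho$ is a finite disjoint union of graphs.
- Each graph converges in $C^1$ as $\rho\to0$.
- Any two limit graphs are equal or disjoint.

Suppose two graphs have the same limit. Their points in $\Gamma_\rho$ over the midpoint of the interval are at a distance $o(\delta(\rho))$ from each other. Rescaling by that distance gives two distinct parallel lines. Their risk exceeds one, contrary to (14).

Thus the limits are disjoint. Remove an open subarc of one graph from $\tilde\Gamma_\rho$. What remains is connected, and so is its limit, which is $\Gamma$ with an open piece of an edge removed. Hence $\Gamma$ contains a simple closed curve $\Gamma'$.

The ratio $\delta(\rho)/\rho$ has a limit. If this limit is zero, (14) applies to every dilate of $\Gamma'$, contrary to Lemma 3(b). So the limit is positive. A translated and dilated copy of $\Gamma'$ then lies on the unit sphere and in $\mathcal T_X(0)$. By (13) and Lemma 3(c), it is a great circle. Hence $\mathcal T_X(0)$ contains a $2$-plane, as required.

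## Appendix F

Let $\sigma=1$ and $F(x)=(x,\epsilon\varphi(x))$. Write $y=(y_1,y_2)=F(x)+(z_1,z_2)$, and let $\Pi$ be the orthogonal projection onto the range of the Jacobian $F'(y_1)$. By homogeneity, $F(y_1)=F'(y_1)y_1$ lies in that range. Define
$$\hat\theta=\Pi y-(d-2)\frac{F(y_1)}{\|y_1\|^2}.$$
By orthogonality,
$$\|\hat\theta-\theta\|^2=\|(I-\Pi)\theta\|^2+\Big\|\Pi z-(d-2)\frac{F(y_1)}{\|y_1\|^2}\Big\|^2 . \tag{15}$$

The first norm is at most $\epsilon\|\varphi(x)-\varphi(y_1)-\varphi'(y_1)(x-y_1)\|$. This is always at most $C\epsilon\|z_1\|$, and it is at most $C\epsilon\|z_1\|^2/\|x\|$ when $\|z_1\|\le\|x\|/2$. Its mean square is therefore at most $C\epsilon^2/(1+\|x\|^2)$.

The upper-left block of $\Pi$ is $(I+\epsilon^2\varphi'^\top\varphi')^{-1}=I+N(y_1)$. Here $N$ is homogeneous of degree zero, with $C^2$ norm $O(\epsilon^2)$ on the unit sphere. Since $\operatorname{tr}\Pi=d$ and $z_2$ is independent of $\Pi$,
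$$\mathbb E\|\Pi z\|^2=d+\mathbb E\langle N(x+z_1),z_1z_1^\top-I\rangle .$$
The entries of $z_1z_1^\top-I$ are orthogonal to affine functions of $z_1$. For $\|x\|\ge1$, one may therefore subtract the first-order Taylor polynomial of $N$ at $x$. This bounds the last term by $C\epsilon^2/(1+\|x\|^2)$, a bound that is immediate for $\|x\|<1$.

Finally, Stein's identity gives
$$\mathbb E\frac{\langle z,F(y_1)\rangle}{\|y_1\|^2}=\mathbb E\frac{\langle z_1,y_1\rangle}{\|y_1\|^2}=(d-2)\,\mathbb E\|y_1\|^{-2}.$$
Altogether,
$$\mathbb E\|\hat\theta-\theta\|^2\le d+\frac{C\epsilon^2}{1+\|x\|^2}-(d-2)^2(1-C\epsilon^2)\,\mathbb E\|y_1\|^{-2}.$$
As $\mathbb E\|y_1\|^{-2}\ge1/(d+\|x\|^2)$, the risk is below $d$ for every $x$ once $\epsilon$ is small. Thm. 1 at a smooth point gives $R(\Theta)\ge d$.

## Appendix G

Let $\sigma=1$, $a=p-r$, and $b=q-r$, so that $r(p+q-r)=pq-ab$. The indices $i,i'$ range over $1,\dots,r$, the indices $j,j'$ over $r+1,\dots,p$, and $l,m$ over $1,\dots,p$. Write $\partial_l=\partial/\partial\lambda_l$.

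*Step 1: The risk identity.* The estimator (3) is $Y-\sum_l\psi_l\lambda_l^{-1/2}u_lv_l^*$, with
$$\psi_i=a+b+2t_i,\qquad\psi_j=\lambda_j .$$
Its risk does not change if $X$ is replaced by $UXV$ with $U,V$ unitary. So take $U$ and $V$ independent and Haar distributed. The density of $Y$ is then proportional to $e^{-\|Y\|_F^2}F(\lambda)$, where
$$F(\lambda)=\mathbb E_{U,V}\exp(2\operatorname{Re}\operatorname{tr}Y^*UXV).$$
The ordered eigenvalues have a density proportional to
$$F(\lambda)\prod_l\lambda_l^{b-a}e^{-\lambda_l}\prod_{l<m}(\lambda_l-\lambda_m)^2 . \tag{16}$$
Integration by parts in $\lambda_l$ gives
$$\mathbb E\big[\xi_l(1-\partial_l\log F)\big]=\mathbb E\Big[\partial_l\xi_l+\xi_l\Big(\frac{b-a}{\lambda_l}+\sum_{m\ne l}\frac2{\lambda_l-\lambda_m}\Big)\Big]. \tag{17}$$
The functions $\xi_l$ used below have at most simple poles at eigenvalue collisions, where (16) vanishes to second order, and $\xi_p$ vanishes at $\lambda_p=0$. So there are no boundary terms. The same vanishing, with $1/\lambda_i\le1/(\lambda_i-\lambda_p)$, makes all the expectations below finite.

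Differentiating $F$ gives $\mathbb E[Z\mid Y]=\sum_l(1-\partial_l\log F)\sqrt{\lambda_l}\,u_lv_l^*$. Expanding the squared error and applying (17) with $\xi_l=\psi_l$ yields
$$\mathbb E\|\hat X-X\|_F^2=pq+\mathbb E\Big[\sum_l\Big(\frac{\psi_l^2-2(b-a)\psi_l}{\lambda_l}-2\partial_l\psi_l\Big)-4\sum_{l<m}\frac{\psi_l-\psi_m}{\lambda_l-\lambda_m}\Big]. \tag{18}$$

*Step 2: The rank constraint.* Put
$$g_j=\sum_i\frac1{\lambda_i-\lambda_j},\qquad h_j=2g_j-\partial_j\log F .$$
The key inequality is
$$h_j\ge g_j>0 . \tag{19}$$
It says that $F(\lambda)\prod_i(\lambda_i-\lambda_j)$ is nonincreasing in $\lambda_j$ on $(0,\lambda_r)$.

By [31], $F(\lambda)=\sum_\kappa c_\kappa s_\kappa(XX^*)s_\kappa(\lambda)$, where the $s_\kappa$ are Schur polynomials and $c_\kappa>0$. As $X$ has rank at most $r$, only partitions with at most $r$ parts contribute, and their coefficients are nonnegative.

By the branching rule [32, Sec. I.5], $F$ is then a combination of the polynomials $s_\mu(\lambda_1,\dots,\lambda_r,\lambda_j)$, again with $\mu$ having at most $r$ parts. The coefficients are nonnegative and depend only on the remaining eigenvalues. It thus suffices to show that
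$$P(x)=s_\mu(\lambda_1,\dots,\lambda_r,x)\prod_i(\lambda_i-x)$$
decreases on $(0,\lambda_r)$.

Writing $s_\mu$ as a ratio of alternants shows that $P$ is a combination of the $r+1$ monomials $x^{\mu_n+r+1-n}$, $n=1,\dots,r+1$. The last of these is constant, because $\mu_{r+1}=0$. So $P'$ has at most $r$ terms, and by Descartes' rule it has at most $r-1$ positive zeros. Rolle's theorem places $r-1$ zeros between $\lambda_r$ and $\lambda_1$. Hence $P'$ has no zero in $(0,\lambda_r)$. Since $P$ is positive there and $P(\lambda_r)=0$, it decreases. This proves (19).

*Step 3: Two identities.* Apply (17) with $\xi_j=\lambda_j$ and sum over $j$. This gives
$$\mathbb E\sum_j\lambda_j-ab=-\mathbb E\sum_j\lambda_jh_j . \tag{20}$$

Next take $\xi_j=\lambda_jg_j$. The function $x\mapsto x/(\lambda_i-x)$ has divided difference $\lambda_i/((\lambda_i-\lambda_j)(\lambda_i-\lambda_{j'}))$, and its derivative is the same expression with $j=j'$. The derivative terms and the pairs $(j,j')$ thus combine into $\sum_i\lambda_i\big(\sum_j(\lambda_i-\lambda_j)^{-1}\big)^2$. Using
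$$\sum_j\frac1{\lambda_i-\lambda_j}=\frac{a+t_i}{\lambda_i},\qquad\sum_j\lambda_jg_j=\sum_it_i,$$
one obtains
$$\mathbb E\sum_i\Big(\frac{(a+t_i)(b+t_i)}{\lambda_i}-t_i\Big)=\mathbb E\sum_j\lambda_jg_jh_j . \tag{21}$$

*Step 4: Evaluation.* The terms inside the expectation in (18) fall into three groups.

- Those involving only indices above $r$ sum to $\sum_j\lambda_j-2ab$.
- The derivatives $-2\partial_i\psi_i$ and the pairs $i<i'$ sum to $4\sum_j\lambda_jg_j^2$.
- The remaining terms sum to
$$\sum_i\Big(\frac{\psi_i^2-2\psi_i(a+b+2t_i)}{\lambda_i}+4t_i\Big)=-\sum_i\frac{(b-a)^2}{\lambda_i}-4\sum_i\Big(\frac{(a+t_i)(b+t_i)}{\lambda_i}-t_i\Big).$$

Inserting (20) and (21) gives
$$\mathbb E\|\hat X-X\|_F^2=pq-ab-\mathbb E\Big[\sum_j\lambda_jh_j+\sum_i\frac{(b-a)^2}{\lambda_i}+4\sum_j\lambda_jg_j(h_j-g_j)\Big].$$
With (19), this proves (4).

The constraint set is a cone of real dimension $2r(p+q-r)$, and each real noise coordinate has variance $\sigma^2/2$. So (1) supplies the lower bound in (5).

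## Appendix H

The conventions of App. G remain in force.

*Proof of (b).* At a matrix of rank $r-1$, the tangent cone is the product of a subspace and the cone $M$ of $(a+1)\times(b+1)$ matrices of rank at most one (see [5, Sec. V-A]). By (1) and Thm. 1, it suffices to show that $R(M)$ exceeds $\dim M=a+b+1$.

Near $e_1e_1^\top$, the cone $M$ consists of the matrices
$$\begin{bmatrix}1+x&v^\top\\u&uv^\top/(1+x)\end{bmatrix}.$$
Hence $\|A\|^2=2ab$ and $H=0$, and by symmetry $\bar Q=3ab$. The five listed pairs satisfy $3ab>(a+b-1)^2$, so Thm. 3 applies.

*Proof of (a).* Taking $\delta_0$ small makes $b$ large and $r/b$ small. In particular, assume $r\le b$.

*Step 1: The estimator.* Let $\eta=10^{-4}$ and
$$\lambda_+=(\sqrt a+\sqrt b)^2\in[b,4b],\qquad\chi(\lambda)=\sqrt{(\lambda-a-b)^2-4ab}\quad(\lambda\ge\lambda_+).$$
Let $\zeta(\lambda)$ equal $0$ below $\lambda_++2\eta b$, equal $1$ above $\lambda_++3\eta b$, and be linear in between. Put $\psi(\lambda)=\lambda-\zeta(\lambda)\chi(\lambda)$, where terms containing $\zeta$ are zero wherever $\zeta$ is. Apart from the cutoff, this is the shrinker of [10], [12] for size $a\times b$. It satisfies
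$$0\le\psi\le\min(\lambda,7b),\qquad|\psi'(\lambda)|\le Cb^2/(b+\lambda)^2 . \tag{22}$$

Use the estimator of App. G with $\psi_j=\lambda_j$ and
$$\psi_i=\begin{cases}\psi(\lambda_i)&\text{if }\lambda_{r+1}\le\lambda_++\eta b,\\ \lambda_{r+1}&\text{otherwise.}\end{cases}$$

For real matrices, the eigenvalue density is proportional to $F\prod_l\lambda_l^{(b-a-1)/2}e^{-\lambda_l/2}\prod_{l<m}(\lambda_l-\lambda_m)$, with $F$ the orthogonal average of $\exp(\operatorname{tr}Y^\top UXV)$. The factor $1-\partial_l\log F$ in $\mathbb E[Z\mid Y]$ becomes $1-2\partial_l\log F$. Integration by parts needs each $\psi_l$ to be Lipschitz only in its own variable, and it gives
$$\mathbb E\|\hat X-X\|_F^2-(pq-ab)=\mathbb E\Big[\sum_j\lambda_j-ab+\sum_iS_i-4W\Big], \tag{23}$$
where
$$S_i=\frac{\psi_i^2-2(b-a-1)\psi_i}{\lambda_i}-4\sum_j\frac{\psi_i-\lambda_j}{\lambda_i-\lambda_j},\qquad W=\sum_i\partial_i\psi_i+\sum_{i<i'}\frac{\psi_i-\psi_{i'}}{\lambda_i-\lambda_{i'}} .$$

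*Step 2: Comparison with pure noise.* Rotate so that $X$ is supported on the first $r$ rows. Further rotations, depending only on the first $r$ rows of $Y$, bring $Y$ to the form
$$\begin{bmatrix}\operatorname{diag}(\sqrt{\alpha_i})&0\\B&G\end{bmatrix},\qquad\alpha_1\ge\dots\ge\alpha_r .$$
Here $B$ is $a\times r$ and $G$ is $a\times b$. They are independent standard Gaussian matrices, independent of $\alpha$.

Let $\mu_1\ge\dots\ge\mu_a$ be the eigenvalues of $GG^\top$. Weyl's inequalities give
$$\alpha_i\le\lambda_i\le\alpha_i+\|[B\ G]\|_{\rm op}^2,\qquad\lambda_{r+n}\le\mu_n . \tag{24}$$
Put $\tau=\sum_i(b+\alpha_i)^{-1}\le r/b\le1$. From (22) and (24),
$$|W|\le Crb\,\tau . \tag{25}$$

*Step 3: The discarded eigenvalues.* Let $K=B\operatorname{diag}(\alpha_i^{-1/2})$. The matrix $(I+KK^\top)^{-1/2}[-K\ \ I]$ has orthonormal rows and annihilates the first $r$ columns of $Y$. Ky Fan's principle therefore gives
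$$\sum_j\lambda_j\le\operatorname{tr}\big[(I+KK^\top)^{-1}GG^\top\big]\le\operatorname{tr}(NGG^\top),\qquad N=\Big(I+\sum_i\frac{\beta_i\beta_i^\top}{b+\alpha_i}\Big)^{-1},$$
where $\beta_i$ are the columns of $B$.

Let $N_i\succeq N$ be defined with the $i$th term omitted. By the Sherman-Morrison formula,
$$a-\operatorname{tr}N=\sum_i\frac{\beta_i^\top N_i\beta_i}{b+\alpha_i+\beta_i^\top N_i\beta_i}\ge\sum_i\frac1{b+\alpha_i}\cdot\frac{\beta_i^\top N_i\beta_i}{1+\|\beta_i\|^2/b}.$$
By rotational symmetry and Jensen's inequality, the last fraction has mean over $\beta_i$ at least $\operatorname{tr}N_i/(1+(a+2)/b)\ge\operatorname{tr}N_i/4$. Hence $\mathbb E[\operatorname{tr}N\mid\alpha]\le a/(1+\tau/4)$, and
$$\mathbb E\Big[\sum_j\lambda_j-ab\ \Big|\ \alpha\Big]\le-\frac{ab\,\tau}5 . \tag{26}$$

*Step 4: The retained eigenvalues.* Put $t^*(\lambda)=(\lambda-a-b-\chi(\lambda))/2$. When $\lambda_{r+1}\le\lambda_++\eta b$, substitution gives, with all functions evaluated at $\lambda=\lambda_i$,
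$$S_i=\lambda-2(a+b)+\frac{2\psi}\lambda-\zeta(2-\zeta)\frac{\chi^2}\lambda+\frac{4\zeta\chi}\lambda\,(t_i-t^*). \tag{27}$$

Let $\mathcal G$ be the event that $\mu_1\le\lambda_++\eta b$, that $\|[B\ G]\|_{\rm op}^2\le9b$, and that
$$\sum_n\frac{\mu_n}{\lambda-\mu_n}\le t^*(\lambda)+\frac{\eta b^2}\lambda\qquad\text{for all }\lambda\ge\lambda_++2\eta b .$$
This event is independent of $\alpha$. Its probability tends to one as $b\to\infty$, uniformly in $a,r\le b$. The first two conditions follow from the Gaussian operator norm bound [33]. For the third, pass to a subsequence along which $a/b$ converges.

- If the limit is zero, the first condition bounds the sum by $Cab/\lambda=o(b^2)/\lambda$.
- If the limit is positive, the Marchenko-Pastur theorem [34] applies, and $t^*$ is the value of the sum under that law. In units of $b$, the functions $x\mapsto\lambda x/(\lambda-x)$ are bounded and equicontinuous on $[0,\lambda_++\eta b]$, so the convergence is uniform in $\lambda$.

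On $\mathcal G$, (24) shows that (27) applies, with $t_i-t^*\le\eta b^2/\lambda$ wherever $\zeta>0$. Using $\chi^2=\lambda^2-2(a+b)\lambda+(b-a)^2$ gives
$$S_i\le\begin{cases}\big(-(b-a)^2+14b+4\eta b^2\big)/\lambda&\text{if }\lambda\ge\lambda_++3\eta b,\\[2pt]-(\sqrt b-\sqrt a)^2+7\eta b+2&\text{otherwise.}\end{cases}$$
For $b\ge1/\eta$, both expressions are at most $\big(-(b-a)^2/4+72\eta b^2\big)/(b+\lambda)$. Also, $b+\alpha_i\le b+\lambda_i\le10(b+\alpha_i)$ on $\mathcal G$. Therefore
$$\sum_iS_i\le\tau\Big(-\frac{(b-a)^2}{40}+72\eta b^2\Big)\quad\text{on }\mathcal G . \tag{28}$$

Off $\mathcal G$, one has $S_i\le C(b^2+\mu_1^2)/(b+\lambda_i)$. If $\lambda_{r+1}\le\lambda_++\eta b$, this follows from (27), since $t_i\le Cb^2/\lambda_i$ wherever $\zeta>0$. Otherwise it follows from
$$S_i\le\frac{\lambda_{r+1}^2+2\lambda_{r+1}}{\lambda_i},\qquad b\le\lambda_{r+1}\le\min(\mu_1,\lambda_i).$$
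As $\mathbb E\mu_1^4\le Cb^4$, the Cauchy-Schwarz inequality bounds the contribution of $\mathcal G^c$ by $o(b^2)\,\mathbb E\tau$.

*Step 5: Conclusion.* Combine (25), (26), and (28). Once $\mathbb P(\mathcal G)\ge1/2$, the right-hand side of (23) is at most
$$\Big(-\frac{ab}5-\frac{(b-a)^2}{80}+72\eta b^2+Crb+o(b^2)\Big)\mathbb E\tau .$$
The first two terms sum to at most $-b^2/80$, and $72\eta<1/80$. The expression is therefore negative when $\delta_0$ is a sufficiently small absolute constant. None of the bounds depends on $X$, and (1) supplies the matching lower bound.
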